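# Identifying and estimating the sensitivity of an imperfect test from group testing data with aggregated covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that individuals are pooled at random into $n$ groups of one size $\nu$, and that each group yields only the sum of a covariate $X$ and the result of one test, whose errors depend only on the true group status. Existing estimators of the conditional prevalence $p$ from such data take the error rates as known. We ask whether the data determine the sensitivity when $p$ is an arbitrary nonconstant function. Over covariates with $P(|X|>x)\le C\exp\{-x(\log x)^\gamma/C\}$, we prove that they always do if and only if $\nu\ge4$ and $\gamma>0$, or $\nu=3$ and $\gamma\ge1/2$. In these cases we construct a consistent estimator. Its error is $O_P\{n^{-1/(2J)}\}$ whenever an integer $J$, defined by the complex zeros of two Laplace transforms, is finite. For $\nu\ge3$ and Lipschitz models on $[0,1]$ with positive density and $0<p<1$, this is the exact order of the shortest honest confidence sets. Every $J$ occurs in that class, and monotone curves have $J=1$.

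**Keywords:** convolution root, Fermat functional equation, identifiability, misclassification, no gold standard, pooled data.

## 1 Introduction

Group testing, which goes back to Dorfman (1943), replaces tests on individuals by tests on pools. When a covariate $X$ is assayed on the same pools, only its group totals are seen. Delaigle and Zhou (2015) showed that the conditional prevalence $p(x)=P(Y=1|X=x)$ can still be estimated nonparametrically. They also corrected their estimators for an imperfect test, using given values of its sensitivity $\mathrm{Se}$ and specificity $\mathrm{Sp}$.

In the absence of a gold standard, error rates are usually learnt by enriching the data. Hui and Walter (1980) used two tests in two populations, and Huang et al. (2017) used three group sizes. Delaigle and Hall (2015) used quantitative readings of the pooled biomarker. McMahan et al. (2017) and Yang and Hong (2026) combined retests with parametric regression on individual covariates.

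We ask whether the sensitivity can be found with none of these. A count of the unknowns suggests not. The totals determine the law of $X$, and we are left with one observable curve, the regression of the test result on the total, from which to recover both $p$ and $\mathrm{Se}$. For individual testing this count is right: a change in $\mathrm{Se}$ is absorbed by rescaling $p$.

For aggregated data it is wrong. Two competing values of $\mathrm{Se}$ produce Laplace transforms that solve Fermat's equation of degree $\nu$. The meromorphic solutions of that equation are classical (Gross, 1966; Baker, 1966), and the absence of nonconstant ones for $\nu\ge4$ settles that case for light tails. For $\nu=3$ solutions exist, and we must decide whether they can be transforms of positive densities. We show that they cannot for tails of order $\exp\{-x(\log x)^{1/2}\}$, and that they can for every smaller power of the logarithm. We then construct estimators of $\mathrm{Se}$ and determine their rates.

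As far as we know, this question has not been studied. The Fourier estimators for aggregated data of Meister (2007), Delaigle and Zhou (2015) and Duval and Kappus (2017) assume that the relevant transforms have no real zeros, and in deconvolution zeros are an obstacle (Belomestny and Goldenshluger, 2021). Here, complex zeros carry the information. Entire transforms were used for identification in a different problem by Gassiat et al. (2022).

Section 2 describes the model, and Section 3 treats identifiability. The estimators are defined in Section 4 and studied in Section 5. Section 6 concerns the specificity and the curve $p$. All proofs are in Section A.

## 2 Model, data and distributions

### 2.1 Model and data

Let $(X_{ij},Y_{ij})$, $i=1,\dots,\nu$, $j=1,\dots,n$, be independent copies of $(X,Y)$, where $\nu\ge2$ is fixed, $Y$ is binary and $X$ has density $f$. The $j$th group has true status $Y_j^*=\max_iY_{ij}$. We observe independent pairs $(S_j,Z_j)$, where $S_j=\sum_iX_{ij}$ and $Z_j$ is the indicator that the group tests negative. Given $Y_j^*$, the variable $Z_j$ is independent of the covariates, with
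$$P(Z_j=1|Y_j^*=0)=\mathrm{Sp},\qquad P(Z_j=0|Y_j^*=1)=\mathrm{Se}.$$

A *model* is a quadruple $(f,p,\mathrm{Se},\mathrm{Sp})$ with $\mathrm{Se}+\mathrm{Sp}>1$. We call $p$ *nonconstant* if $p(X)$ is not almost surely constant. We write
$$q=1-p,\qquad m=qf,\qquad b=1-\mathrm{Se},\qquad a=\mathrm{Sp}-b>0 .$$

### 2.2 Distribution of the data

The total $S$ has density $f^{*\nu}$, and $P(Y^*=0,S\in ds)=m^{*\nu}(s)\,ds$. Hence
$$f^{*\nu}(s)\,P(Z=1|S=s)=a\,m^{*\nu}(s)+b\,f^{*\nu}(s).\tag{2.1}$$

By the *transform* of a function $g$ we mean $\int e^{zx}g(x)\,dx$. Let $F$ and $M$ be the transforms of $f$ and $m$, and put $G(z)=E(Ze^{zS})$ and $H(z)=E(e^{zS})$. If $X$ has exponential moments of all orders, these four functions are entire, and
$$H=F^\nu,\qquad G-bH=aM^\nu.\tag{2.2}$$
On the imaginary axis, the second identity is equation (7.1) of Delaigle and Zhou (2015).

## 3 Identifiability of the sensitivity

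We say that $\mathrm{Se}$ is *identified* at a model if every model giving the same law of $(S,Z)$ has the same sensitivity. No restriction is placed on the competing model. For $\gamma\ge0$, let $\mathcal T_\gamma$ be the set of densities such that, for some $C>0$,
$$P(|X|>x)\le C\exp\{-x(\log x)^\gamma/C\}\quad\text{for all }x\ge e.$$
Thus $\mathcal T_0$ allows exponential tails, while normal and compactly supported densities belong to every $\mathcal T_\gamma$.

**Theorem 3.1.** Let $\nu\ge2$ and $\gamma\ge0$. The sensitivity is identified at every model with $f\in\mathcal T_\gamma$ and nonconstant $p$ if and only if
$$\nu\ge4\ \text{ and }\ \gamma>0,\qquad\text{or}\qquad \nu=3\ \text{ and }\ \gamma\ge1/2.\tag{3.1}$$
When (3.1) fails, there are counterexamples in which the two models have the same $f$ and the same $\mathrm{Sp}$.

Constant curves must be excluded, since then $Z$ is independent of $S$. The positive part of the theorem follows from a stronger statement, for which we assume:

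**(C1)** $p$ is nonconstant, and $f\in\mathcal T_\gamma$ for some $\gamma$ such that (3.1) holds.

**Proposition 3.1.** Under (C1), $c=b$ is the only real number for which $G-cH$ is the $\nu$th power of an entire function.

See Sections A.1 and A.2 for the proofs.

## 4 Estimators

### 4.1 Minimum distance estimator

Let $\hat G(z)=n^{-1}\sum_jZ_je^{zS_j}$ and $\hat H(z)=n^{-1}\sum_je^{zS_j}$. Proposition 3.1 suggests choosing the $c$ that brings $\hat G-c\hat H$ closest to a $\nu$th power. Writing $z=r+\mathrm it$, put $\|U\|^2=\iint|U(z)|^2w(z)\,dr\,dt$, where:

**(C2)** $w$ is positive and continuous, and $\iint H(2r)w(z)\,dr\,dt<\infty$.

For bounded $X$ we can take $w(z)=e^{-|z|^2}$. By (A.1) below, $w(z)=\exp(-\exp e^{|z|})$ works whenever (C1) holds. Define
$$Q_n(c)=\inf_{A\text{ entire}}\|\hat G-c\hat H-A^\nu\|.$$
Let $(\hat b,\hat A)$ minimise this norm, to within $1/n$, over $c\in[0,1]$ and entire $A$. By separability the choice can be made from a fixed countable set, and so measurably. We estimate $\mathrm{Se}$ by $1-\hat b$. Neither a bandwidth nor the value of $\mathrm{Sp}$ is needed.

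### 4.2 Estimator based on zeros

If $M(z_0)=0$ and $F(z_0)\ne0$, then (2.2) gives
$$b=E(Ze^{z_0S})/E(e^{z_0S}).$$
The complex weight $e^{z_0S}$ gives the truly negative groups total mass zero. The weighted proportion of negative results is therefore the false negative rate.

The zeros of $M$ can be estimated by those of $\hat A$. Fix a continuous, compactly supported $\tau:\mathbb C\to[0,\infty)$ and, counting zeros with multiplicity, let
$$\hat\Lambda(s)=\operatorname{Re}\sum_{\hat A(z)=0}\tau(z)\overline{\hat H(z)}\,e^{zs},\qquad \tilde b=\frac{\sum_jZ_j\hat\Lambda(S_j)}{\sum_j\hat\Lambda(S_j)}.$$
We put $\tilde b=\hat b$ when this is undefined. Let $\Lambda$ be defined like $\hat\Lambda$, with $M$ and $H$ in place of $\hat A$ and $\hat H$.

## 5 Theoretical properties

### 5.1 The index of a model

For $j\ge0$, let $D_j=M(F/M)^{j\nu}$. The *index* of the model is
$$J=\min\{j\ge1: D_j\text{ has a pole}\},$$
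with $J=\infty$ if there is no such $j$. In particular, $J=1$ under the following condition:

**(C3)** $M$ has a zero at which $F$ does not vanish.

Let $\mathcal L$ be the class of models in which $f$ is supported on $[0,1]$, $p$ is nonconstant and, on $[0,1]$, both functions are Lipschitz, $f>0$ and $0<p<1$.

**Proposition 5.1.** (i) If $X$ is normal, $P(Y=0)>0$ and the law of $X$ given $Y=0$ is not normal, then (C3) holds.

(ii) Every model in $\mathcal L$ has $J<\infty$. If moreover $p(0)\ne p(1)$, then (C3) holds.

(iii) Every positive integer is the index of some model in $\mathcal L$.

Part (i) covers a normal covariate with a nonconstant logistic curve. Part (ii) covers all monotone curves in $\mathcal L$. See Section A.3 for the proof.

### 5.2 Asymptotic properties of the estimators

The next two theorems are proved in Section A.4.

**Theorem 5.1.** Under (C1) and (C2), $\hat b\to b$ in probability. If also $J<\infty$, then $E|\hat b-b|^{2J}=O(n^{-1})$.

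**Theorem 5.2.** Assume (C1)–(C3), and that $\tau$ is positive at some zero of $M$ where $F\ne0$. Then
$$\sqrt n(\tilde b-b)\xrightarrow{D}N(0,\sigma^2),\qquad \sigma^2=\frac{E\{(Z-b)^2\Lambda^2(S)\}}{\{E\Lambda(S)\}^2}.$$

### 5.3 Optimality of the rates

For covariates in $[0,1]$, take $w(z)=e^{-|z|^2}$ and $K_0=\iint\max(1,e^{2\nu r})w(z)\,dr\,dt$. For $0<\alpha<1/2$, define
$$I_n=\{c\in[0,1]:Q_n^2(c)\le K_0/(\alpha n)\}.$$

**Theorem 5.3.** Let $\nu\ge3$, and fix a model in $\mathcal L$, with index $J$.

(i) We have $P(b\in I_n)\ge1-\alpha$ for all $n$, and $I_n$ has diameter $O_P\{n^{-1/(2J)}\}$.

(ii) For each $\epsilon>0$ there is a $c_\epsilon>0$ with the following property. For large $n$, any confidence set for $b$ with coverage at least $1-\alpha$ throughout $\mathcal L$ has diameter at least $c_\epsilon n^{-1/(2J)}$, with probability at least $1-2\alpha-\epsilon$ under the fixed model. This holds even if $f$ and $\mathrm{Sp}$ are known.

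Thus $I_n$, which does not use $J$, has the optimal order at each model of $\mathcal L$. The optimal orders are exactly $n^{-1/2},n^{-1/4},n^{-1/6},\dots$. This recalls the slow rates of singular problems such as finite mixtures (Chen, 1995). See Section A.5 for the proof.

**Remark 5.1.** The constants depend on the model and can be very large. For instance, $E\Lambda(S)=\sum_{M(z)=0}\tau(z)|F(z)|^{2\nu}$ may be tiny. The criterion defining $\hat b$ is not convex, and we do not study its computation or its finite sample performance.

## 6 Extensions

### 6.1 Specificity

Once $b$ is known, (2.2) determines $F$ and $a^{1/\nu}M$, because both are positive on the real line. Together with (2.1), this gives the whole identified set.

**Corollary 6.1.** Under (C1), let $\bar q$ be the essential supremum of $q(X)$. The models giving the same law of $(S,Z)$ are exactly those with the same $f$ and $\mathrm{Se}$, a specificity $\mathrm{Sp}_1\in[b+a\bar q^{\,\nu},1]$, and the curve $p_1=1-\{a/(\mathrm{Sp}_1-b)\}^{1/\nu}q$.

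In particular, $p$ is identified if $\mathrm{Sp}$ is known, or if $p(X)$ is known to have essential infimum zero.

### 6.2 Nonparametric estimator of $p$

Suppose that $\mathrm{Sp}$ is known. Let $h$ be a bandwidth, and let $\phi_K$ be bounded, supported on $[-1,1]$ and continuous at $0$, with $\phi_K(0)=1$. Put
$$\hat\psi_c(t)=\frac{\hat G(\mathrm it)-c\hat H(\mathrm it)}{\mathrm{Sp}-c},\qquad \hat m_c(x)=\frac1{2\pi}\int e^{-\mathrm itx}\phi_K(th)\,\hat\psi_c^{1/\nu}(t)\,dt.$$
Define $\hat f$ in the same way from $\hat H(\mathrm it)$, and let $\hat p_c=1-\hat m_c/\hat f$. Roots are taken continuous on $|t|\le1/h$ and positive at $0$. If this does not define them uniquely, we set $\hat p_c=0$.

Up to the convention for roots, $\hat p_b$ is the corrected local constant estimator of Delaigle and Zhou (2015), which uses the true sensitivity.

**Proposition 6.1.** Assume (C1), (C2) and $J=1$. Suppose that $|F(\mathrm it)|\asymp(1+|t|)^{-\beta}$ and $|M(\mathrm it)|\asymp(1+|t|)^{-\kappa}$, with $\beta,\kappa>1$. If $f(x)>0$, $h\to0$ and $nh^{2\nu(\beta\vee\kappa)+1/2}\to\infty$, then
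$$\hat p_{\hat b}(x)-\hat p_b(x)=O_P\{n^{-1/2}h^{-(\nu-1)\kappa}\}.$$

The bandwidth condition is that of their Theorem 5.1, and the difference is within the remainder $o_P\{n^{-1/2}h^{-(\nu-1)(\beta\vee\kappa)-1/2}\}$ allowed there. To that order, estimating the sensitivity costs nothing. See Section A.6 for the proof.

## A Proofs

Throughout, $z=r+\mathrm it$ and $B=a^{1/\nu}M$. The letter $C$ denotes a positive constant that may depend on the model and change between occurrences.

### A.1 Proof of Proposition 3.1

Let $f\in\mathcal T_\gamma$ with $\gamma>0$, and let $W\ge1$. Then $P(|X|>x)\le Ce^{-(W+1)x}$ for $x\ge\exp(CW^{1/\gamma})$. Integrating gives
$$Ee^{W|X|}\le\exp\exp(CW^{1/\gamma}).\tag{A.1}$$

For $\nu=3$ we need two lemmas.

**Lemma A.1.** Let $U\not\equiv0$ be entire, with $|U(z)|\le\exp\exp(C_0W^2)$ whenever $W\ge1$ and $|r|\le W$. Then the integral of $|U'/U|$ over the unit disc centred at $z$ is at most $\exp\{C(1+r^2+|t|^{2/3})\}$.

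*Proof.* Fix $z$, and put $W=1+|r|+|t|^{1/3}$, $T=\exp(100C_0W^2)$ and $V=e^{-T}U$. Then $|V|\le1$ on the strip $|\operatorname{Re}\zeta|\le10W$. Let
$$\mu(\zeta)=-\log\max_{|y-\zeta|\le W}|V(y)|,$$
so that $\mu(0)\le T+C$.

Let $\zeta,\zeta'$ lie on the segment $[0,z]$, with $|\zeta-\zeta'|\le W$. Hadamard's three circles theorem, with centre $\zeta'$ and radii $W,2W,4W$, gives $\mu(\zeta')\le2\mu(\zeta)$. At most $2+|t|^{2/3}$ such steps lead from $0$ to $z$. Hence
$$\mu(z)\le\exp\{C(1+r^2+|t|^{2/3})\}.$$

Choose $z_1$ with $|z_1-z|\le W$ and $|V(z_1)|=e^{-\mu(z)}$. We use Landau's lemma (Titchmarsh, 1986, §3.9, Lemma $\alpha$): if $|V/V(z_1)|<e^{\lambda}$ on $|\zeta-z_1|\le R$, with $\lambda>1$, then
$$\Big|\frac{V'}{V}(\zeta)-\sum_y\frac1{\zeta-y}\Big|\le \frac{C\lambda}{R}\quad\text{for }|\zeta-z_1|\le R/4,$$
where $y$ runs over the zeros of $V$ within $R/2$ of $z_1$, and $C$ is absolute.

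Take $R=8W$ and $\lambda=\mu(z)+2$. By Jensen's formula there are at most $\lambda/\log2$ such zeros. Each $|\zeta-y|^{-1}$ has integral at most $2\pi$ over a unit disc. The required integral is therefore at most $C\lambda$. □

The next proof follows the sector argument used for Hardy's (1933) uncertainty principle.

**Lemma A.2.** An entire function $\Omega$ that is bounded on $\mathbb R$ and satisfies $|\Omega(z)|\le\exp\{C_0(1+r^2+|t|^{2/3})\}$ is constant.

*Proof.* In the first quadrant, $\operatorname{Re}z^{2/3}\ge|z|^{2/3}/2$. Hence, for some $C_1$, the function $\Omega_1(z)=\Omega(z)\exp(-2C_0z^{2/3})$ is bounded by $C_1e^{C_0r^2}$ in that quadrant, and by $C_1$ on the positive real axis.

For $\epsilon>0$, the function $\Omega_1(z)e^{\mathrm i\epsilon z^2}$ is then bounded by $C_1$ where $2\epsilon t\ge C_0r$. The rest of the quadrant is a sector of opening less than $\pi/2$. There the function has order at most two, and it is bounded by $C_1$ on both sides. By the Phragmén–Lindelöf theorem, the bound $C_1$ holds throughout.

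Letting $\epsilon\to0$ gives $|\Omega(z)|\le C_1\exp(2C_0|z|^{2/3})$. The other quadrants follow by reflection. Thus $\Omega$ has order less than one and is bounded on $\mathbb R$. By Phragmén–Lindelöf in each half-plane it is bounded, and hence constant. □

*Proof of Proposition 3.1.* Suppose that $G-cH=A^\nu$, with $A$ entire and $\delta=b-c\ne0$. By (2.2), the meromorphic functions $u=B/F$ and $v=A/F$ satisfy
$$v^\nu-u^\nu=\delta.\tag{A.2}$$
Since $p$ is nonconstant, so is $u$, and therefore so is $v$. For $\nu\ge4$, the equation $u_1^\nu+u_2^\nu=1$ has no nonconstant solutions meromorphic on $\mathbb C$ (Gross, 1966). After rescaling, this contradicts (A.2).

Now let $\nu=3$. Differentiating (A.2) shows that
$$\omega:=u'/v^2=v'/u^2.$$
This function is entire. Indeed, $u$ and $v$ have no common zero. They have the same poles with the same orders, and at a pole of order $k$, $\omega$ vanishes to order $k-1\ge0$. Let $\Omega(z)=\int_0^z\omega$.

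*Step 1: growth.* We pass to logarithmic derivatives, as is usual for Fermat equations (see Gundersen and Hayman, 2004). With $\xi=u'/u=\omega v^2/u$ and $\eta=v'/v=\omega u^2/v$, equation (A.2) gives $\xi\eta(\xi-\eta)=\delta\omega^3$. Therefore
$$|\omega|\le C\big(|A'/A|+|B'/B|+|F'/F|\big).$$
Since $\gamma\ge1/2$, (A.1) shows that $A$, $B$ and $F$ satisfy the assumption of Lemma A.1. By the mean value property, $|\omega(z)|\le\exp\{C(1+r^2+|t|^{2/3})\}$. Integrating along $[0,z]$ gives a bound of the same form for $\Omega$.

*Step 2: the real line.* On $\mathbb R$ we have $F>0$. So $u$ and $v$ are analytic there, $0<u\le1$, and $v^3$ is real. Multiplying $A$ by a cube root of unity, we may assume that $v$ is real on an interval, and hence on $\mathbb R$. Then $v^2=|\delta+u^3|^{2/3}$ on $\mathbb R$.

Because $\delta\ne0$, the function $\Phi(x)=\int_0^x|\delta+y^3|^{-2/3}dy$ is finite and continuous. The continuous function $\Omega-\Phi\circ u$ has derivative zero off the discrete set where $v=0$, so it is constant on $\mathbb R$. Thus $\Omega$ is bounded on $\mathbb R$.

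Lemma A.2 now gives $\omega\equiv0$. Hence $u$ is constant, a contradiction. □

### A.2 Proof of Theorem 3.1

*Sufficiency.* Let a second model, marked by the subscript 1, give the same law. For real $r$, Tonelli's theorem gives $F_1^\nu(r)=H(r)<\infty$, so $F_1$ and $M_1$ are entire. By (2.2), $G-b_1H=(a_1^{1/\nu}M_1)^\nu$. Proposition 3.1 gives $b_1=b$.

*Necessity.* It suffices to find $f\in\mathcal T_\gamma$, functions $g_0,g_1$ and a number $\lambda>0$ such that
$$C^{-1}f\le g_0,g_1\le Cf,\qquad g_0/f\text{ is nonconstant},\qquad g_1^{*\nu}=g_0^{*\nu}+\lambda f^{*\nu}.\tag{A.3}$$
Indeed, fix $0<b_0<\mathrm{Sp}\le1$. For small $\epsilon>0$, put $b_1=b_0-\lambda\epsilon^\nu$ and $m_i=\epsilon(\mathrm{Sp}-b_i)^{-1/\nu}g_i$. This defines two models with different sensitivities and the same right-hand side in (2.1).

**Case 1: $\nu=2$.** Let $f$ be uniform on $[0,1]$. For $s\in2\pi\mathbb Z$,
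$$\int_0^1e^{zx}\cos(sx)\,dx=\frac{e^z-1}{z}\cdot\frac{z^2}{z^2+s^2}.\tag{A.4}$$
Hence $u_1=4-3\cos2\pi x$ and $u_2=1+3\cos4\pi x$, restricted to $[0,1]$, have transforms
$$F(z)\,\frac{z^2+16\pi^2}{z^2+4\pi^2}\qquad\text{and}\qquad4F(z)\,\frac{z^2+4\pi^2}{z^2+16\pi^2}.$$
So $u_1*u_2=4f^{*2}$. Then $g_0=5u_1-u_2$ and $g_1=5u_1+u_2$ satisfy (A.3), with $\lambda=80$.

**Case 2: $\gamma=0$.** Let $f(x)=e^{-|x|}/2$, and write $\{1+(1+y)^\nu\}^{1/\nu}=\sum_kc_ky^k$ near $0$. Take
$$g_0=f+\eta f(\cdot-1),\qquad g_1=\sum_{k\ge0}c_k\eta^kf(\cdot-k).$$
Since $f(x-k)\le e^kf(x)$, the bounds in (A.3) hold for small $\eta>0$. The identity holds with $\lambda=1$, as is seen by taking Fourier transforms.

**Case 3: $\nu=3$ and $0<\gamma<1/2$.** We compose the elliptic parametrisation of the cubic with an entire function that is bounded on $\mathbb R$. We then obtain positivity by smoothing with a mixture of Gaussians.

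*Step 1: the parametrisation.* Let $\wp$ be the Weierstrass function with $\wp'^2=4\wp^3-1$, and let $\sigma_\wp$ be its sigma function. At the real half-period $y_0$ we have $\wp'=0$, $\wp>0$ and $\sigma_\wp>0$. Let $\Theta_0(y),\Theta_1(y),\Theta_2(y)$ be the values at $y_0+y$ of
$$(1+\wp'/\sqrt3)\,\sigma_\wp^3,\qquad 2\wp\,\sigma_\wp^3,\qquad(1-\wp'/\sqrt3)\,\sigma_\wp^3.$$
These functions are entire, real on $\mathbb R$ and positive at $0$. They satisfy $\Theta_1^3=\Theta_0^3+\Theta_2^3$, which is the classical solution (Baker, 1966).

They are polynomials in $\sigma_\wp$ and its derivatives, so they are bounded by $Ce^{C|y|^2}$. By Cauchy's estimate on the circle of radius $\sqrt k$, their Taylor coefficients satisfy
$$|\theta_{ik}|\le C^kk^{-k/2},\qquad k\ge1.\tag{A.5}$$

*Step 2: the inner function.* Fix $\rho\in(2,1/\gamma)$, and let $\rho'=\rho/(\rho-1)<2$. Let $s_j$ be proportional to $j^{-2/\rho'}$, with $\sum_{j\ge1}s_j=1/2$, and put
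$$\chi(z)=\prod_{j\ge1}\frac{\sin(s_jz^2)}{s_jz^2}.$$
We have $|\sin y/y|\le e^{|\operatorname{Im}y|}\min(1,1/|y|)$, and at least $|z|^{\rho'}/C-1$ indices satisfy $s_j|z|^2\ge e$. Hence $|\chi(z)|\le e^{|rt|}\min\{1,\exp(1-|t|^{\rho'}/C)\}$. By Young's inequality,
$$|\chi(z)|\le\min\big[e^{|rt|},\ \exp\{C(1+|r|^\rho)\}\big].\tag{A.6}$$

*Step 3: smoothing.* For $v\ge e$ and $k\ge0$, let
$$e_{v,k}(x)=\sqrt{v/(2\pi)}\int e^{-zx+vz^2/2}\chi^k(z)\,dt.$$
This function is real, and by (A.6) and Cauchy's theorem it does not depend on $r$. We have $e_{v,0}(x)=e^{-x^2/(2v)}$, and the transform of $e_{v,k}$ is $\chi^k$ times that of $e_{v,0}$. If $N$ is standard normal, then for every real $r$,
$$|e_{v,k}(x)|\le e^{-rx+vr^2/2}\,E|\chi(r+\mathrm iN/\sqrt v)|^k.\tag{A.7}$$

Put $L(v)=v(\log v)^{2\gamma}$ and $\varphi_k=\int_e^\infty e^{-L(v)}e_{v,k}\,dv$. On the imaginary axis, the transform of $\varphi_k$ is $\chi^k$ times that of $\varphi_0$. Here Fubini's theorem is justified by (A.7) with $r=\pm1$.

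Let $\ell(x)=\{\log(e+|x|)\}^\gamma$. For some $C_1$,
$$\exp[-C_1\{1+|x|\ell(x)\}]\le\varphi_0(x)\le C_1\exp\{-|x|\ell(x)/C_1\}.\tag{A.8}$$
For the lower bound, integrate over the unit interval starting at $v=e+|x|/\ell(x)$. For the upper bound, note that $L(v)/2+x^2/(2v)$ is at least $|x|(\log v)^\gamma$, and also at least $|x|^{3/2}/2$ when $v<|x|^{1/2}$. It is therefore always at least $|x|\ell(x)/C$, and $e^{-L/2}$ is integrable.

*Step 4: domination.* We claim that, for $k\ge1$,
$$|\varphi_k|\le\exp\{Ck\,\ell^\rho(k)\}\,\varphi_0.\tag{A.9}$$

First consider $v\ge3k$. Take $r=x/v$ in (A.7), and use the first bound in (A.6) with $Ee^{s|N|}\le2e^{s^2/2}$. This gives
$$|e_{v,k}(x)|\le2\exp\Big\{-\frac{x^2}2\Big(\frac1v-\frac{k^2}{v^3}\Big)\Big\}\le2e_{\bar v,0}(x),\qquad\bar v=v+\frac{2k^2}v.$$
Here $d\bar v/dv\ge1/2$. Since $L'(v)\le2(\log v)^{2\gamma}$ and $\bar v\le2v$,
$$L(\bar v)-L(v)\le4k^2v^{-1}(\log2v)^{2\gamma}\le2k(\log6k)^{2\gamma}.$$
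Changing variable to $\bar v$, this range contributes at most $4\exp\{2k(\log6k)^{2\gamma}\}\varphi_0(x)$ to $|\varphi_k(x)|$. This agrees with (A.9), because $\rho>2$.

Next consider $v<3k$. Take $r$ with the sign of $x$ and with $|r|=(C_1+1)\ell(x)$. By (A.7), the second bound in (A.6) and (A.8), this range contributes at most
$$\exp\{-|x|+Ck\,\ell^\rho(x)\}\,\varphi_0(x).$$
Since $\gamma\rho<1$ and $\log(e+|x|)\le\log(e+k)+|x|/k$, we have $\ell^\rho(x)\le\ell^\rho(k)+(|x|/k)^{\gamma\rho}$. Moreover, $-|x|+Ck(|x|/k)^{\gamma\rho}$ is bounded above by a constant multiple of $k$. This proves (A.9).

*Step 5: conclusion.* Let $g_i=\sum_{k\ge0}\theta_{ik}\eta^k\varphi_k$ for $i=0,1,2$. Since $\ell^\rho(k)=o(\log k)$, (A.5) and (A.9) show that the series for $g_i/\varphi_0$ converges uniformly. For small $\eta>0$, they also give
$$\theta_{i0}/2\le g_i/\varphi_0\le2\theta_{i0}.$$
On the imaginary axis, the transform of $g_i$ is $\Theta_i(\eta\chi)$ times that of $\varphi_0$. Hence $g_1^{*3}=g_0^{*3}+g_2^{*3}$.

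Take $f=g_2/\int g_2$, which lies in $\mathcal T_\gamma$ by (A.8). The ratio $g_0/f$ is nonconstant, because $\Theta_0/\Theta_2$ and $\chi$ are. This proves (A.3). □

### A.3 Proof of Proposition 5.1

(i) The function $F$ has no zeros, and $M$ has order at most two. If $M$ had no zeros, Hadamard's factorisation would make it the exponential of a quadratic. The law of $X$ given $Y=0$ would then be normal.

(ii) We first show that, in $\mathcal L$,
$$\text{if (C3) fails, then }F/M\text{ is rational and bounded at infinity.}\tag{A.10}$$
If $g\in L_1[0,1]$, approximation by smooth functions shows that $\int_0^1e^{zx}g(x)\,dx=o(1+|e^z|)$ as $|z|\to\infty$. Integration by parts therefore gives
$$zM(z)=m(1)e^z-m(0)+o(1+|e^z|),\qquad\{zM(z)\}'=m(1)e^z+o(1+|e^z|),\tag{A.11}$$
and similarly for $F$.

It follows that all but finitely many zeros of $M$ are simple. It also follows that $F/M$ is uniformly bounded on the squares $\max(|r|,|t|)=(2k+1)\pi$, for large integers $k$. If (C3) fails, then $F/M$ has only finitely many poles. Subtracting its principal parts leaves a bounded entire function, which proves (A.10).

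In that case $F/M$, being nonconstant, has a pole. Hence $D_j$ has a pole for large $j$, and $J<\infty$. Moreover, by (A.11), $F/M$ tends to $1/q(1)$ and $1/q(0)$ along the two real half-axes. So the failure of (C3) forces $p(0)=p(1)$.

(iii) Part (ii) provides $J=1$. Fix $k\ge2$, let $N$ be a large integer, and put $t_i=2\pi(N+i)$ and
$$U_k(z)=\frac{e^z-1}z\prod_{i=1}^{k-1}\frac{z^2+t_0^2}{z^2+t_i^2}.$$
The product equals $1+\sum_ic_i/(z^2+t_i^2)$, where
$$c_i=(t_0^2-t_i^2)^{k-1}\Big/\prod_{1\le l<k,\ l\ne i}(t_l^2-t_i^2)=O(N).$$
By (A.4), $U_k$ is the transform of the function $1+\sum_ic_it_i^{-2}(1-\cos t_ix)=1+O(1/N)$ on $[0,1]$. The same holds for $U_{k-1}$.

Thus $F=U_{k-1}/U_{k-1}(0)$ and $M=U_k/2$ define a model in $\mathcal L$. The only poles of $F/M$ are simple ones at $\pm\mathrm it_0$, where $M$ vanishes to order $k$. So $J=\lfloor k/\nu\rfloor+1$, which takes every value from 2 onwards. □

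### A.4 Proof of Theorems 5.1 and 5.2

By the mean value property, $\|U\|$ bounds an entire function $U$ and its derivative on any compact set, up to a constant factor.

**Lemma A.3.** Assume (C1). In what follows, $c$ and $c_n$ lie in $[0,1]$, and $A$ and $A_n$ are entire.

(i) If $\|G-c_nH-A_n^\nu\|\to0$, then $c_n\to b$.

(ii) If $J<\infty$, then $|c-b|^J\le C\|G-cH-A^\nu\|$ for all $c$ and $A$.

*Proof.* (i) The $A_n$ are locally bounded. By Montel's theorem, any limit point $c$ of $(c_n)$ makes $G-cH$ the $\nu$th power of an entire function. Proposition 3.1 gives $c=b$.

(ii) Otherwise, there are $c_n$ and $A_n$ with $\delta_n=b-c_n\ne0$ and $\|G-c_nH-A_n^\nu\|=o(|\delta_n|^J)$. By (i), $\delta_n\to0$. Let $z_0$ be a pole of $D_J$, of order $l$. Let $\Gamma$ be a circle about $z_0$ whose closed disc contains no other zero of $M$. Uniformly on $\Gamma$,
$$(A_n/B)^\nu=1+(\delta_n/a)(F/M)^\nu+o(|\delta_n|^J).$$

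Since $\Gamma$ is connected, for large $n$ we can multiply $A_n$ by a root of unity so that $A_n/B$ is the principal root of the right-hand side. Then, uniformly on $\Gamma$,
$$a^{-1/\nu}A_n=\sum_{j=0}^J\binom{1/\nu}j(\delta_n/a)^jD_j+o(|\delta_n|^J).$$
Multiply by $(z-z_0)^{l-1}$ and integrate over $\Gamma$. The entire functions $A_n,D_0,\dots,D_{J-1}$ contribute zero, whereas the term $j=J$ contributes a fixed nonzero multiple of $\delta_n^J$. This is a contradiction. □

*Proof of Theorem 5.1.* Let $\Delta_n=\|\hat G-G\|+\|\hat H-H\|$. By (C2), $E\Delta_n^2=O(n^{-1})$. Comparing $(\hat b,\hat A)$ with $(b,B)$ gives
$$\|G-\hat bH-\hat A^\nu\|\le2\Delta_n+1/n.\tag{A.12}$$
Both claims follow from Lemma A.3. □

*Proof of Theorem 5.2.* Take an open disc that contains the support of $\tau$ and has no zero of $M$ on its boundary. Since $J=1$, Theorem 5.1 and (A.12) give $\hat A^\nu-B^\nu=O_P(n^{-1/2})$, uniformly on the closed disc.

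Take roots on the boundary, as in Lemma A.3, and apply the maximum principle. After multiplying $\hat A$ by a root of unity, we obtain $\hat A-B=O_P(n^{-1/2})$ uniformly on the disc. By Rouché's theorem, the zeros of $\hat A$ in the disc converge in probability to those of $M$, with multiplicities. At the zeros of $\hat A$ we also have $B^\nu=O_P(n^{-\nu/2})$.

Let $R_n=\hat G-b\hat H-B^\nu$. Both $R_n$ and $R_n'$ are $O_P(n^{-1/2})$ on the disc. Therefore
$$\begin{aligned}\frac1n\sum_j(Z_j-b)\hat\Lambda(S_j)&=\operatorname{Re}\sum_{\hat A(z)=0}\tau(z)\overline{\hat H(z)}\{B^\nu(z)+R_n(z)\}\\&=\operatorname{Re}\sum_{M(z)=0}\tau(z)\overline{H(z)}R_n(z)+o_P(n^{-1/2})\\&=\frac1n\sum_j(Z_j-b)\Lambda(S_j)+o_P(n^{-1/2}).\end{aligned}$$
The last summands have mean zero, by (2.2), and finite variance. Finally, $n^{-1}\sum_j\hat\Lambda(S_j)$ converges in probability to $E\Lambda(S)=\sum_{M(z)=0}\tau(z)|H(z)|^2>0$. The central limit theorem completes the proof. □

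### A.5 Proof of Theorem 5.3

(i) With $R_n$ as above, $Q_n(b)\le\|R_n\|$ and $E\|R_n\|^2\le K_0/n$. Markov's inequality gives the coverage. By Lemma A.3, $|c-b|^J\le C\{Q_n(c)+\Delta_n\}$ for all $c\in[0,1]$, which gives the diameter.

(ii) We first show that, for $j<J$, $D_j$ is the transform of a real Lipschitz function $d_j$ on $[0,1]$. For $j=0$, take $d_0=m$.

If $1\le j<J$, then (C3) fails. By (A.10) and partial fractions, $D_j$ is a linear combination of $M$ and of functions $M(z)/(z-z_0)^l$. These are entire, because $D_j$ is. Now, if a function $g$ on $[0,1]$ has transform $U$ and $U(z_0)=0$, then $U(z)/(z-z_0)$ is the transform of $x\mapsto\int_x^1e^{z_0(y-x)}g(y)\,dy$ on $[0,1]$. Repeated use of this fact yields a Lipschitz $d_j$, which is real because $D_j$ is real on $\mathbb R$. In particular, $|d_j|\le Cf$.

For small $\delta>0$, keep $f$ and $\mathrm{Sp}$, replace $b$ by $b+\delta$, and replace $m$ by
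$$m_\delta=\Big(\frac a{a-\delta}\Big)^{1/\nu}\sum_{j<J}\binom{1/\nu}j(-\delta/a)^jd_j.$$
Since $m_\delta/f$ is Lipschitz and tends to $q$ uniformly, this model is in $\mathcal L$. The right-hand side of (2.1) changes by
$$(a-\delta)m_\delta^{*\nu}-am^{*\nu}+\delta f^{*\nu}.$$
This is a polynomial in $\delta$ whose coefficients are bounded in absolute value by $Cf^{*\nu}$. Taking transforms and using the binomial series shows that its coefficients of degree less than $J$ vanish.

Hence $P(Z=1|S)$ changes by at most $C\delta^J$, and the law of $S$ is unchanged. Under the fixed model,
$$0<b+a\min q^\nu\le P(Z=1|S)\le b+a\max q^\nu<1.$$
The chi-squared divergence for one group is thus at most $C\delta^{2J}$. For $\delta=c_\epsilon n^{-1/(2J)}$ with $c_\epsilon$ small, the two laws of the sample are within $\epsilon$ in total variation.

We conclude by the usual two-point argument (Low, 1997). Under the fixed model, the confidence set contains both $b$ and $b+\delta$ with probability at least $1-2\alpha-\epsilon$. □

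### A.6 Proof of Proposition 6.1

Let $R(t)$ be $(\hat G-G)(\mathrm it)$ or $(\hat H-H)(\mathrm it)$. Uniformly in $t$, $E|R(t)|^4+E|R'(t)|^4\le Cn^{-2}$. Also,
$$\sup_{[k,k+1]}|R|^4\le8\int_k^{k+1}(|R|^4+|R'|^4).$$
Summing over $k$ and using the bandwidth condition gives
$$\sup_{|t|\le1/h}|R(t)|=O_P(n^{-1/2}h^{-1/4})=o_P\{h^{\nu(\beta\vee\kappa)}\}.$$

Below, $F$, $M$ and $\hat H$ are evaluated at $\mathrm it$, and all bounds are uniform over $|t|\le1/h$. We have shown that $\hat\psi_b/M^\nu$ and $\hat H/F^\nu$ tend to one in probability. In particular, $\hat f(x)\to f(x)$ in probability. By Theorem 5.1,
$$\frac{\hat\psi_{\hat b}}{\hat\psi_b}-1=\frac{\hat b-b}{\mathrm{Sp}-\hat b}\Big(1-\frac{\hat H}{\hat\psi_b}\Big)=O_P(n^{-1/2})\,(1+|F/M|^\nu)=o_P(1).$$
Thus the roots are well defined with probability tending to one, and
$$|\hat\psi_{\hat b}^{1/\nu}-\hat\psi_b^{1/\nu}|=O_P(n^{-1/2})\,\big(|M|+|F|^\nu|M|^{1-\nu}\big).$$
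Both $|M|$ and $|F|^\nu$ are integrable, and $|M|^{1-\nu}\le Ch^{-(\nu-1)\kappa}$. Integrating over $|t|\le1/h$ and dividing by $\hat f(x)$ gives the result. □
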